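\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{On local Edgeworth expansions for weighted sums of random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Typical weighted sums of $n$ independent, identically distributed, standardized random vectors with finite fourth moment are studied on very small convex sets, in fixed dimension. To a convex body $B$ we attach an explicit critical number of summands $N(B)$. If the fifth moment is finite and the third moments vanish, the short Edgeworth expansion has error $O(n^{-3/2})$ \emph{per unit volume}, simultaneously for all $B$ with $N(B)\le n-C\sqrt n$ that contain a ball of radius $e^{-rn}$, for any fixed $r$. If $N(B)\ge n+C\log n$, this fails on some translate of $B$ for every choice of weights. For the translates of one body of diameter at most $1$, however small, a local limit theorem holds when $N(B)\le n-Cn^{3/4}$. We also find the exact exponential scale of Gaussian smoothing needed for convergence in $L^p$, $1\le p\le\infty$. It is given by R\'enyi entropies of the projections of one summand. No Cram\'er condition is assumed.
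\end{abstract}

\section{Introduction and Main Results}

Let $X,X_1,\dots,X_n$ be independent random vectors in $\R^k$ with a common law $\mu$, and put $\beta_s=\E\|X\|^s$. Throughout the paper
\begin{equation}\label{std}
\E X=0,\qquad \mathrm{Cov}(X)=\Id,\qquad \beta_4<\infty .
\end{equation}
We write $\Phi$ and $\phi$ for the standard normal law on $\R^k$ and its density. For $\theta$ in the unit sphere $S^{n-1}$, let $F_\theta$ be the law of
$$S_\theta=\theta_1X_1+\dots+\theta_nX_n .$$
The uniform probability measure on the sphere is $\lambda_{n-1}$, and $\E_\theta$ is the mean with respect to it.

For equal weights, Sazonov \cite{Saz} proved that $F_\theta(B)-\Phi(B)=O(n^{-1/2})$ uniformly over convex sets $B$. Lattice laws show that this order is exact. Klartag and Sodin \cite{KS} discovered that for $k=1$ most weights give the order $1/n$, and Ayvazyan and Ulyanov \cite{AU} proved the same for every $k$. A further gain comes from the signed measure $G$ with density
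$$g(x)=\phi(x)\Big(1+\frac3n\sum_{|\nu|=4}\frac{\kappa_\nu}{\nu!}\,\mathrm{He}_\nu(x)\Big),$$
where $\kappa_\nu$ are the cumulants of $X$ and $\mathrm{He}_\nu$ are the Hermite polynomials. (The sign of the correction is that of \cite{Bob}.) If $\beta_5<\infty$ and all third moments vanish, then
\begin{equation}\label{known}
\E_\theta\sup_{B\ \mathrm{convex}}|F_\theta(B)-G(B)|\le C(k)\frac{\beta_5}{n^{3/2}} .
\end{equation}
This is due to Bobkov \cite{Bob} for $k=1$ and to Ayvazyan \cite{Ay} in general.

Thus typical weights make a discrete sum behave as if it had a density. Down to what scale is this true? The bound (\ref{known}) gives the asymptotics of $F_\theta(B)$ only when the volume $|B|$ is much larger than $n^{-3/2}$, whereas the atoms of $F_\theta$ are exponentially small.

There is an obstruction that no weights can avoid. If all $X_j$ fall into a convex set $K$, then $S_\theta$ falls into a fixed set of volume $O(n^{k/2}|K|)$. So $\mu(K)^n$ cannot be much larger than $|K|$. For a convex body $B$, that is, a compact convex set with nonempty interior, we therefore define
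\begin{equation}\label{NB}
N(B)=\sup_K\frac{\log|K|}{\log\mu(K)} .
\end{equation}
Here $K$ runs over the convex bodies that contain a translate of $B$ and satisfy $|K|\le1/k!$ and $\mu(K)>0$. Such bodies have $\mu(K)<1$ by Lemma \ref{l1}, and we set $\sup\emptyset=0$. Our main result says that this is essentially the only obstruction.

\begin{theorem}\label{t1}
Assume (\ref{std}).

(a) For every $r\ge1$ there is $C_0=C_0(k,\beta_4,r)$ with the following property. Let $\mathfrak B_n$ be the class of convex bodies $B$ that contain a ball of radius $e^{-rn}$ and satisfy $N(B)\le n-C_0\sqrt n$. If $\beta_5<\infty$ and all third moments of $X$ vanish, then for $n\ge n_0(k,\beta_5,r)$
\begin{equation}\label{main}
\E_\theta\sup_{B\in\mathfrak B_n}\frac{|F_\theta(B)-G(B)|}{|B|}\le C(k)\frac{\beta_5}{n^{3/2}} .
\end{equation}
Under (\ref{std}) alone, for $n\ge n_0(k,\beta_4,r)$, the same holds with $\Phi$ in place of $G$ and with the bound $C(k)\beta_4/n$.

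(b) If $B$ is a convex body with $N(B)>n$, then for every $\theta\in S^{n-1}$
\begin{equation}\label{conv}
\sup_{y\in\R^k}\frac{F_\theta(y+B)}{|B|}\ge(8\sqrt n)^{-k}\exp\Big(\frac{N(B)-n}{16\beta_4}\Big).
\end{equation}
\end{theorem}

On a bounded region, (\ref{main}) bounds the relative error, for all positions, shapes and orientations at once. If $X$ has an atom of mass $q$ and $\mathrm{diam}\,B\le1$, then $N(B)\le n$ implies $|B|\ge q^n/k!$. The condition on the inscribed ball is then automatic for $r>\log(1/q)$ and large $n$. For random signs, $N(B)=\log_2(1/|B|)$ when $|B|\le1$, so (\ref{main}) covers all intervals of length at least $2^{-n+C_0\sqrt n}$. We do not know whether $\sqrt n$ can be reduced in general to the order $\log n$ that (\ref{conv}) allows.

Part (a) follows from a comparison of $F_\theta$ with its low-frequency part
$$g_\theta(x)=(2\pi)^{-k}\int_{\|t\|\le n}e^{-i\langle t,x\rangle}\,\E e^{i\langle t,S_\theta\rangle}\,dt .$$
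For a body of fixed shape, this comparison needs no lower bound on the size.

\begin{theorem}\label{t2}
Assume (\ref{std}) and consider the inequality
\begin{equation}\label{fine}
\sup_{y\in\R^k}\Big|F_\theta(y+B)-\int_{y+B}g_\theta(x)\,dx\Big|\le e^{-\sqrt n}\,|B| .
\end{equation}

(a) For $r\ge1$ and $n\ge n_0(k,\beta_4,r)$, it holds simultaneously for all $B\in\mathfrak B_n$, outside a set of $\theta$ of measure at most $e^{-rn}$.

(b) There is $C_1=C_1(k,\beta_4)$ such that, for $n\ge n_0(k,\beta_4)$ and each convex body $B$ with $\mathrm{diam}\,B\le1$ and $N(B)\le n-C_1n^{3/4}$, it holds outside a set of $\theta$ of measure at most $e^{-\sqrt n}$. This set may depend on $B$.
\end{theorem}

Together with (\ref{conv}) and Lemma \ref{l6}, part (b) gives a sharp transition. For any convex bodies $B_n$ of diameter at most $1$, the quantity
$$\sup_y|F_\theta(y+B_n)-\Phi(y+B_n)|\,/\,|B_n|$$
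tends to $0$ in $\lambda_{n-1}$-probability if $\limsup N(B_n)/n<1$. It tends to infinity uniformly in $\theta$ if $\liminf N(B_n)/n>1$.

Weaker norms have their own critical scales. Let $P_V$ be the orthogonal projection onto a subspace $V$, and put $\pi_V(x)=\PP(P_VX=P_Vx)$. The R\'enyi entropies of $P_VX$ are
$$H_p(V)=-\frac{\log\E\,\pi_V(X)^{p-1}}{p-1},\qquad 1<p<\infty,$$
together with $H_1(V)=-\E\log\pi_V(X)$ and $H_\infty(V)=-\log\sup_x\pi_V(x)$. They may be infinite, and they do not increase with $p$. Set
$$r_p=\inf_{V\ne\{0\}}\frac{H_p(V)}{\dim V}.$$

\begin{theorem}\label{t3}
Fix a law satisfying (\ref{std}), $p\in[1,\infty]$ and $r>0$. Let $f_\theta$ be the density of $S_\theta+e^{-rn}Z$, where $Z$ is an independent standard normal vector, and let $n\to\infty$.

(a) If $r<r_p$, then $\|f_\theta-\phi\|_p\to0$ in $\lambda_{n-1}$-probability. If $r<r_1$, then also $\sup_x(\phi(x)-f_\theta(x))\to0$ in $\lambda_{n-1}$-probability.

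(b) If $r>r_p$, then $\inf_\theta\|f_\theta-\phi\|_p$ tends to $2$ when $p=1$ and to $\infty$ when $p>1$.
\end{theorem}

So for $r_\infty<r<r_1$ the density has high peaks but no holes, and it converges in total variation. The projections matter. For the uniform law on the vertices of a regular simplex one finds $r_1=k^{-1}\log(k+1)$, attained at $V=\R^k$, but $r_\infty=\log(1+1/k)$, attained at a line.

The closest earlier results concern scalar variables with finitely many values. Erd\H os and Hall \cite{EH}, improving on Erd\H os and R\'enyi \cite{ER}, showed that the subset sums of $(1+o(1))\log_2 q$ random elements of an abelian group of order $q$ are asymptotically uniformly distributed. For random signs, Borgs, Chayes, Mertens and Nair \cite{BCMN} proved Poisson statistics for the atoms near a given point. For Bernoulli variables and random coefficients, Tikhomirov \cite[Theorem B]{T} bounded the concentration function from above, with the optimal exponential range of scales. Jain, Sah and Sawhney \cite[Theorem 2.1]{JSS} obtained such upper bounds up to the Shannon entropy scale, after conditioning on typical frequencies of the values. Recently Hu, Song and Wu \cite[Theorem 4.2]{HSW} and Gong \cite{Go} treated the highest frequencies of scalar sums by averaging high powers of Fourier integrals over the coefficients. We do not claim to improve their estimates in that setting. Our theorems give two-sided asymptotics for all laws satisfying (\ref{std}), in every dimension, and identify the critical quantities $N(B)$ and $r_p$.

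The plan of combining a high-moment bound with a few fresh summands, which remove an exceptional set of positions, goes back to \cite{ER,EH}. Our main new tool is Lemma \ref{l3}. It controls all degeneracies among independent copies of the sample, at all scales, by the probability that the summands lie in translates of one convex body.

\section{Notation and auxiliary results}

{\it Notation.} Constants $C$ depend only on $k$, except in the proof of Theorem \ref{t3}. We assume that $n$ is large in terms of $k$, the moment in use and the fixed parameters. Expectations of suprema are understood as outer expectations. Put
$$a=\frac1{8\beta_4},\qquad m=\lceil\sqrt n\rceil,\qquad \tau=e^{-2\sqrt n},\qquad Q(K)=\sup_y\mu(y+K).$$
Let $\varphi$ be the characteristic function of $X$, and let $X'$ be an independent copy of $X$. A hat denotes the Fourier transform with kernel $e^{i\langle t,x\rangle}$.

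The unit ball of $\R^k$ is $D$, and ``symmetric'' means symmetric about $0$. By John's theorem, for each convex body $B$ there are a symmetric ellipsoid $E$ and a point $z$ with $z+E\subset B\subset z+kE$. One can take $z=0$ if $B$ is symmetric. We call $E$ the John ellipsoid of $B$.

For a positive definite matrix $M$, let $\phi_M$ be the density of $MZ$. Thus $\phi_{2M}$ is the fourfold convolution of $\phi_M$. We call $M$ \emph{$N$-regular} if
\begin{equation}\label{reg}
Q(K)^N\le e^{3k\sqrt n}|K|\quad\text{for all symmetric convex bodies }K\supset MD .
\end{equation}
Fix an even Schwartz function $\chi$ with $0\le\hat\chi\le1$, $\hat\chi=1$ on $D$ and $\hat\chi=0$ outside $2D$.

We realize $\theta$ as $\gamma/\|\gamma\|$, where $\gamma_1,\dots,\gamma_n$ are independent standard normal variables. Recall that $\PP(\|\gamma\|\notin[1,n])=o(e^{-Rn})$ for every fixed $R$. For $I\subset\{1,\dots,n\}$, let $F_I$ be the law of $\sum_{j\in I}\gamma_jX_j$ given $\gamma$, and put $F=F_{\{1,\dots,n\}}$. More generally, for a Borel set $A\subset(\R^k)^I$, let $F_A$ be the image of the restriction of $\mu^I$ to $A$ under the map $x\mapsto\sum_{j\in I}\gamma_jx_j$. Finally, put
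$$\psi(t)=\E|\varphi(\gamma_1t)|^2=\E\exp\big(-\langle t,X-X'\rangle^2/2\big).$$

\begin{lemma}\label{l1}
If $\|t\|\ge1$, then $\PP(|\langle t,X-X'\rangle|>1)\ge a$ and $\psi(t)\le e^{-a/3}$. If $K$ is a convex body with $|K|\le1/k!$, then $Q(K)\le e^{-a/2}$.
\end{lemma}

\begin{proof}
For a unit vector $u$, the variable $Y=\langle u,X-X'\rangle$ satisfies $\E Y^2=2$ and $\E Y^4\le8\beta_4$. The Paley--Zygmund inequality gives $\PP(|Y|>1)\ge a$. Hence $\psi(t)\le1-a(1-e^{-1/2})\le e^{-a/3}$ for $\|t\|\ge1$.

By Steiner symmetrization, $|K|$ is at least $1/k$ times the diameter of $K$ times the volume of its projection along a diameter. By induction $|K|\ge w^k/k!$, where $w$ is the minimal width of $K$. So $|K|\le1/k!$ implies $w\le1$, and therefore $Q(K)^2\le1-a$.
\end{proof}

The next lemma is a form of the familiar fact that random coefficients have no arithmetic structure at exponential scales; compare \cite{RV,KS}.

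\begin{lemma}\label{l2}
For $R\ge1$ and $\varepsilon\in(0,1]$ there is $c=c(k,\beta_4,R,\varepsilon)>0$ such that, if $\#I\ge\varepsilon n$, then with probability at least $1-e^{-Rn}$
$$|\hat F_I(t)|\le e^{-cn}\quad\text{for all }1\le\|t\|\le e^{Rn}.$$
\end{lemma}

\begin{proof}
Let $0<\rho<1/24$. For $|s|\ge1$ the density of $s\gamma_j$ modulo $2\pi$ is at most $(2\pi)^{-1}+(2\pi)^{-1/2}$. Hence $\PP(1-\cos s\gamma_j\le\rho^2)\le3\rho$.

Fix $t$ with $\|t\|\ge1$ and put $Y=\langle t,X-X'\rangle$. By Fubini's theorem and Markov's inequality, outside a set of $\gamma_j$ of probability $6\rho$, the event $1-\cos\gamma_jY>\rho^2$ has conditional probability at least $1/2$ given $|Y|>1$. For such $\gamma_j$,
$$|\varphi(\gamma_jt)|^2=\E_Y\cos\gamma_jY\le1-a\rho^2/2 .$$
The probability that at least half of the $\gamma_j$, $j\in I$, are exceptional is at most $(24\rho)^{\varepsilon n/2}$. Otherwise $|\hat F_I(t)|\le\exp(-a\rho^2\varepsilon n/8)$.

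The shell $1\le\|t\|\le e^{Rn}$ has an $e^{-n}$-net of at most $(3e^{(R+1)n})^k$ points, and $\hat F_I$ is $n$-Lipschitz when $\|\gamma\|\le n$. It remains to take $\rho$ small enough and to use a union bound over the net.
\end{proof}

For $A\subset(\R^k)^I$ define
$$Q_A(K)=\sup\ \mu^{I\setminus J}\big\{x_{I\setminus J}:\ (x_J,x_{I\setminus J})\in A,\ \ x_j\in c_j+K\text{ for all }j\in I\setminus J\big\}.$$
The supremum is over all $J\subset I$ with $\#J\le k(m+1)$, all values of $x_J$ and all points $c_j\in\R^k$. If $A$ is the whole space and $\#I\ge k(m+1)$, then $Q_A(K)\le Q(K)^{\#I-k(m+1)}$.

\begin{lemma}\label{l3}
Let $n\ge n_0(k)$, let $M$ be positive definite, and let $h\ge0$ be bounded and integrable. Put $U=F_A*\phi_M*h$ and
$$\omega(v)=\min\big\{\|h\|_\infty,\ \|h\|_2v^{-1/2},\ \|h\|_1v^{-1}\big\},\qquad \Gamma=\sup_KQ_A(K)\,\omega(|K|),$$
where $K$ runs over the symmetric convex bodies containing $MD$. Then
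$$\E_\gamma\int U(y)^{m+1}dy\le\|h\|_1\,(n^{3k}\Gamma)^m .$$
\end{lemma}

\begin{proof}
Since $\int U\le\|h\|_1$, it is enough to show that
\begin{equation}\label{rec}
\E_\gamma U(y)^{l+1}\le n^{3k}\Gamma\ \E_\gamma U(y)^l,\qquad 1\le l\le m .
\end{equation}
Regard $x\in(\R^k)^I$ as a matrix with columns $x_j$, and $\gamma$ as a vector in $\R^I$. Then $U(y)=\int_A(\phi_M*h)(y-x\gamma)\,d\mu^I(x)$. Write $U(y)^{l+1}$ as an integral over $x^1,\dots,x^l,x\in A$, and fix $x^1,\dots,x^l$. Their common kernel $W\subset\R^I$ has codimension at most $km$, and the first $l$ factors depend on $\gamma$ only through $P_{W^\perp}\gamma$.

Given $P_{W^\perp}\gamma$, the mean of the last factor is the integral of $h$ against a normal density with covariance matrix
$$\Sigma(x)=M^2+xP_Wx^T .$$
This density is at most $(\det\Sigma(x))^{-1/2}$, so the conditional mean is at most $\omega(\sqrt{\det\Sigma(x)})$. Thus (\ref{rec}) will follow from
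\begin{equation}\label{key}
\int_A\omega\big(\sqrt{\det\Sigma(x)}\big)\,d\mu^I(x)\le n^{3k}\Gamma .
\end{equation}

We first select a few coordinates, as in Odlyzko's bound for sign vectors in a subspace \cite{Od}. Write $W$ as the kernel of a matrix with independent rows, and let $J_0$ index the columns of a maximal minor of largest absolute value. Then $\#J_0\le km$. By Cramer's rule, $W$ contains vectors
$$u_j=e_j-\sum_{i\in J_0}b_{ij}e_i,\qquad |b_{ij}|\le1,\quad j\in I\setminus J_0 .$$
Since $\|u_j\|^2\le n$, we have $\sum_ju_ju_j^T\le n^2P_W$. Put $z_j=xu_j=x_j-c_j$, where $c_j=\sum_{i\in J_0}b_{ij}x_i$. Then
\begin{equation}\label{sig}
\Sigma(x)\ge n^{-2}\Big(M^2+\sum_{j\in I\setminus J_0}z_jz_j^T\Big).
\end{equation}

Now list the $k$ columns of $M$ together with all the $z_j$. Choose $v_1,\dots,v_k$ from this list with the largest value of $|\det(v_1,\dots,v_k)|$, which is positive. By Cramer's rule, each vector of the list lies in $\sum_i[-v_i,v_i]$. Hence the symmetric body
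$$K=\sqrt k\,\sum_{i=1}^k[-v_i,v_i]$$
contains $MD$ and all the $z_j$. By (\ref{sig}), $\sqrt{\det\Sigma(x)}\ge(2\sqrt k\,n)^{-k}|K|$. So the integrand in (\ref{key}) is at most $(2\sqrt k\,n)^k\omega(|K|)$.

Split the integral according to the positions of $v_1,\dots,v_k$ in the list. There are at most $(n+k)^k$ choices. For a given choice, let $J$ consist of $J_0$ and the indices of the chosen $z_j$, so that $\#J\le k(m+1)$. The body $K$ and all the points $c_j$ are determined by $x_J$, and on this part of the domain $x_j\in c_j+K$ for every $j\in I\setminus J$. Integrating first over $x_{I\setminus J}$, we see that this part contributes at most $(2\sqrt k\,n)^k\Gamma$. Summing over the choices gives (\ref{key}).
\end{proof}

\begin{lemma}\label{l4}
Let $b=(k+1)^2+3$ and $n\ge n_0(k)$. In the setting of Lemma \ref{l3}, suppose that $\|h\|_1\le n$ and $M\ge e^{-Rn}\Id$, where $R\ge1$ is arbitrary. Then, with probability at least $1-e^{-Rn}$,
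$$\|U\|_\infty\le e^{bR\sqrt n}\,(\Gamma+e^{-Rn}).$$
\end{lemma}

\begin{proof}
Denote the right-hand side by $2u$, and note that $u\ge ne^{-Rn}$. The function $U$ is Lipschitz with constant $\|h\|_1\|\nabla\phi_M\|_\infty\le ne^{(k+1)Rn}$. If $\|U\|_\infty>2u$, then $U\ge u$ on a ball of radius $e^{-(k+2)Rn}$, and so $\int U^{m+1}\ge u^m|D|e^{-(k+1)^2Rn}$. By Lemma \ref{l3} and Markov's inequality, this has probability at most
$$n|D|^{-1}e^{(k+1)^2Rn}\big(2n^{3k}e^{-bR\sqrt n}\big)^m\le e^{-Rn}.$$
The required size of $n$ does not depend on $R$.
\end{proof}

We record two special cases in which $A$ is the whole space. Put $b_1=b+3k+1$. If $M\ge e^{-Rn}\Id$ is $N$-regular and $\#I\ge N+k(m+1)$, then the choice $h=\phi_M$ gives $\Gamma\le e^{3k\sqrt n}$. Hence
\begin{equation}\label{crude}
\PP\big(\|F_I*\phi_M*\phi_M\|_\infty>e^{b_1R\sqrt n}\big)\le e^{-Rn}.
\end{equation}
If $\#I=d\ge2k(m+1)$, then $Q_A\le Q^{d/2}$. Separating the cases $|K|\le1/k!$ and $|K|>1/k!$, we obtain from Lemma \ref{l1}, for any $M$,
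\begin{equation}\label{hit}
\Gamma\le e^{-ad/4}\|h\|_\infty+\sqrt{k!}\,\|h\|_2 .
\end{equation}

Let $\mathcal G$ be the event that $1\le\|\gamma\|\le n$ and $|\hat F(t)|\le\tau$ for $1\le\|t\|\le n$. By Lemma \ref{l2}, $\PP(\mathcal G)\ge1-2e^{-Rn}$ for every fixed $R$. Put $\tilde g(x)=\|\gamma\|^k(\chi*F)(\|\gamma\|x)$. On $\mathcal G$, the Fourier transforms of $\tilde g$ and $g_\theta$ differ only where $1\le\|t\|/\|\gamma\|\le n$, and there by at most $\tau$. Therefore
\begin{equation}\label{cut}
\|\tilde g-g_\theta\|_\infty\le Cn^{2k}\tau\quad\text{on }\mathcal G .
\end{equation}

\begin{lemma}\label{l5}
Let $B$ be a convex body with John ellipsoid $E$, and let $M$ be positive definite with $\frac12\tau E\subset MD\subset2\tau E$. Then $M$ is $N$-regular for every positive $N\ge N(B)$. Moreover, (\ref{fine}) holds whenever $\mathcal G$ occurs and
\begin{equation}\label{goal}
\|(F-\chi*F)*\phi_{2M}\|_\infty\le\tau .
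\end{equation}
\end{lemma}

\begin{proof}
By (\ref{NB}), $Q(K')^N\le k!\,|K'|$ for every convex body $K'$ containing a translate of $B$. If $K\supset MD$ is a symmetric convex body, then $K'=(2k/\tau)K$ contains both $K$ and $kE$. Hence $Q(K)^N\le k!(2k/\tau)^k|K|$, which gives (\ref{reg}).

Put $B'=\|\gamma\|(y+B)$, and let $\ell$ be the gauge of $B'$ with respect to its John centre. Thus $B'=\{\ell\le1\}$. The layer $\partial_\eta=\{|\ell-1|\le\eta\}$ has volume at most $2k\eta(1+\eta)^{k-1}|B'|$. Since $\|\gamma\|\ge1$, a shift by $2MZ$ changes $\ell$ by at most $4\tau\|Z\|$.

By (\ref{goal}), $F*\phi_{2M}\le\|\chi\|_\infty+1$. It follows that
$$F(\partial_\eta)\,\PP(\|Z\|\le1)\le\int_{\partial_{\eta+4\tau}}F*\phi_{2M}\le C|\partial_{\eta+4\tau}| .$$
Consequently
$$\Big|F(B')-\int_{B'}F*\phi_{2M}\Big|\le\E_ZF(\partial_{4\tau\|Z\|})\le C\tau|B'| .$$
The same bound holds for the signed measure with the bounded density $\chi*F$. Using (\ref{goal}) again, we get $|F(B')-\int_{B'}\chi*F|\le C\tau|B'|$. In other words,
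$$\Big|F_\theta(y+B)-\int_{y+B}\tilde g\Big|\le Cn^k\tau|B| .$$
Now (\ref{fine}) follows from (\ref{cut}).
\end{proof}

\begin{lemma}\label{l6}
For $n\ge n_0(k,\beta_4)$ one has $\E_\theta\|g_\theta-\phi\|_\infty\le C\beta_4/n$. If $\beta_5<\infty$ and the third moments vanish, then $\E_\theta\|g_\theta-g\|_\infty\le C\beta_5n^{-3/2}$ for $n\ge n_0(k,\beta_5)$.
\end{lemma}

\begin{proof}
The argument is that of \cite{KS,Bob}. By Fourier inversion it suffices to estimate the $L^1$ distances between the Fourier transforms. The bound in the proof of Lemma 3.6 of \cite{KS}, applied to $\langle X,t/\|t\|\rangle$, reads
$$\E_\theta|\hat F_\theta(t)|\le\exp\big(-c\min\{\|t\|^2,n/\beta_4\}\big)$$
with an absolute constant $c>0$. So the region $\|t\|>n^{1/10}$ contributes $o(n^{-2})$. The same is true of the set $\{\max_j|\theta_j|>n^{-2/5}\}$, whose measure is at most $2n\exp(-n^{1/5}/2)$.

For the remaining $t$ and $\theta$, put $l_s=\sum_j|\theta_j|^s$. Taylor's formula for $\log\varphi$ on $D$ gives $\hat F_\theta(t)=e^{-\|t\|^2/2}e^w$, where
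$$|w|\le C\beta_4\Big(\Big|\sum_j\theta_j^3\Big|\,\|t\|^3+l_4\|t\|^4\Big)\le1 .$$
Since $\E_\theta(\sum_j\theta_j^3)^2\le15/n^2$ and $\E_\theta l_4=3/(n+2)$, the first assertion follows.

Under the additional assumptions, put $\kappa(t)=\E\langle t,X\rangle^4-3\|t\|^4$. Then
$$w=\frac{l_4\kappa(t)}{24}+O(\beta_5l_5\|t\|^5),\qquad \hat g(t)=e^{-\|t\|^2/2}\Big(1+\frac{\kappa(t)}{8n}\Big),$$
and $|e^w-1-w|\le|w|^2\le C\beta_5^2n^{-8/5}(1+\|t\|^{10})$. It remains to use the bounds $\mathrm{Var}_\theta\,l_4\le Cn^{-3}$ and $\E_\theta l_5\le Cn^{-3/2}$; see \cite{Bob}.
\end{proof}

The last lemma is needed only for Theorem \ref{t3}.

\begin{lemma}\label{l7}
Let $1\le p<\infty$ and $0<r'<r_p$. There are $s,\eta>0$, with $s=p-1$ if $p>1$ and $s\le1$ if $p=1$, and finitely many Borel functions $w_i:\R^k\to[\eta,1]$ and integers $k_i\in[0,k]$, including $w_0=1$ and $k_0=0$, such that:

(i) $\E\,w_i(X)^s\le e^{-sr'k_i}$ for every $i$;

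(ii) for every $\delta>0$ and every symmetric convex body $K\supset\frac\delta2D$, there is $i$ such that $|K|\ge\eta\delta^{k_i}$ and $\mu(x+2K)\le w_i(x)$ for all $x$.
\end{lemma}

\begin{proof}
For a subspace $V$ and $0<\sigma<1$ put
$$w_{V,\sigma}(x)=\max\big\{\sigma,\ \PP\big(\|P_V(X-x)\|\le\sigma(1+\|X-x\|)\big)\big\}.$$
These functions decrease to $\pi_V$ as $\sigma\downarrow0$, and they equal $1$ for $V=\{0\}$. Let $V\ne\{0\}$. If $p>1$, dominated convergence gives $\sigma(V)$ such that $w=w_{V,\sigma(V)}$ satisfies $\E\,w(X)^s\le e^{-sr'\dim V}$. If $p=1$, monotone convergence gives $\sigma(V)$ with $-\E\log w(X)>r'\dim V$. Since $\log w$ is bounded, the preceding inequality then holds for all small $s>0$.

By compactness, finitely many of the sets $\{V':\|P_{V'}-P_V\|<\sigma(V)\}$ cover all subspaces. Let $V_i$ be their centres, with $V_0=\{0\}$. Put $w_i=w_{V_i,\sigma(V_i)}$, $k_i=\dim V_i$ and $\sigma=\min_i\sigma(V_i)$. Then (i) holds.

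Let $K$ be as in (ii). All semi-axes of its John ellipsoid have length at least $\delta/(2k)$. Let $V'$ be spanned by those of length at most $\sigma/(2k)$, and choose $i$ with $\|P_{V'}-P_{V_i}\|<\sigma(V_i)$. Then $\dim V'=k_i$ and $|K|\ge|D|(\sigma/(2k))^k\delta^{k_i}$. For $z\in2K$ we have $\|P_{V'}z\|\le\sigma$, so $\|P_{V_i}z\|\le\sigma(V_i)(1+\|z\|)$. This gives (ii) for small enough $\eta$.
\end{proof}

\section{Proof of the main theorems}

\begin{proof}[Proof of Theorem \ref{t2}(a)]
Put $d=\lceil L\sqrt n\rceil$ and $N=n-3d$, where $L\ge4k$ will be chosen below. We take $C_0=4L$. If $|B|>e^{3\sqrt n}$, then (\ref{fine}) holds for every $\theta$, because $F_\theta(y+B)\le1$ and $\|g_\theta\|_2\le Cn^{k/2}$. So we consider only $B\in\mathfrak B_n$ with $|B|\le e^{3\sqrt n}$.

Let $\mathcal M$ be the set of $N$-regular matrices with entries in $e^{-3rn}\mathbb Z$ and eigenvalues in $[e^{-2rn},e^{krn}]$. Then $\#\mathcal M\le e^{k^2(k+4)rn}$. Write the John ellipsoid of $B$ as $E=M_0D$ with $M_0$ positive definite. The eigenvalues of $M_0$ lie between $e^{-rn}/k$ and $Ce^{3\sqrt n+(k-1)rn}$. Rounding the entries of $\tau M_0$ gives a matrix $M$ with $\frac12\tau E\subset MD\subset2\tau E$, and $M\in\mathcal M$ by Lemma \ref{l5}. By the same lemma, it suffices to prove (\ref{goal}) for all $M\in\mathcal M$.

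Put $R=(k^2(k+4)+3)r$. Let $I''$ consist of the last $d$ indices, and let $I'$ consist of the others. Choose disjoint sets $I_1,\dots,I_s\subset I'$ of size $d$, where $s=\lfloor n/d\rfloor-1$. For $M\in\mathcal M$ put
$$f_i=F_{I'\setminus I_i}*\phi_M*\phi_M,\qquad f=F_{I'}*\phi_M*\phi_M,\qquad h=|f-\chi*f| .$$

We begin with a rough uniform bound. By (\ref{crude}), outside an event of probability $ne^{-3rn}$, we have $\|f_i\|_\infty\le e^{b_1R\sqrt n}$ for all $i$ and all $M\in\mathcal M$. Since $f=F_{I_i}*f_i$ and $\|f_i\|_1=1$, it follows that
\begin{equation}\label{rough}
\|f_i\|_2^2\le e^{b_1R\sqrt n},\qquad \|h\|_\infty\le Ce^{b_1R\sqrt n},\qquad \|h\|_1\le C .
\end{equation}

Next we show that $h$ is small in $L^2$. Apply Lemma \ref{l2} to $I_1\cup\dots\cup I_s$ with $\varepsilon=1/2$. The resulting constant $c$ does not depend on $L$. Outside an event of probability $e^{-Rn}$, for each $t$ with $1\le\|t\|\le e^{Rn}$ there is an index $i$ with $|\hat F_{I_i}(t)|\le e^{-cn/s}\le e^{-cd}$. For these $t$ we therefore have $|\hat f(t)|^2\le e^{-2cd}\sum_i|\hat f_i(t)|^2$. By Plancherel's theorem and (\ref{rough}),
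\begin{equation}\label{two}
\|h\|_2^2\le e^{-2cd}\sum_i\|f_i\|_2^2+\int_{\|t\|>e^{Rn}}e^{-2\|Mt\|^2}dt\le ne^{b_1R\sqrt n-2cd}+e^{-n}.
\end{equation}

Finally we use the last $d$ summands. Condition on $(\gamma_j)_{j\in I'}$ and apply Lemma \ref{l4} to $I''$ and $h$. By (\ref{hit}), (\ref{rough}) and (\ref{two}), $\Gamma\le ne^{b_1R\sqrt n-c'd}$, where $c'=\min\{c,a/4\}$. Outside an event of probability $e^{-3rn}$ we obtain, for all $M\in\mathcal M$,
$$\|(F-\chi*F)*\phi_{2M}\|_\infty\le\|F_{I''}*\phi_M*h\|_\infty\le2n\,e^{(b+b_1)R\sqrt n-c'd}.$$
This is at most $\tau$ if $c'L\ge(b+b_1)R+3$. The excluded events, together with the complement of $\mathcal G$, have total probability less than $e^{-rn}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(b)]
Put $c=a/3$ and define $L>0$ by $cL^2/10=b+b_1+4$. Let $d=\lceil Ln^{3/4}\rceil$, $N=n-3d$ and $C_1=4L$. By Lemma \ref{l5} with $MD=\tau E$, it suffices to prove the following statement.

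\medskip\noindent
($*$) \emph{If $M$ is $N$-regular and $\|M\|\le1$, then (\ref{goal}) holds with probability at least $1-\frac12e^{-\sqrt n}$.}
\medskip

Let $T_j=e^{jn}$. We first show that
\begin{equation}\label{decay}
\psi(t)^d\,e^{-\|Mt\|^2}\le e^{-cjd}\qquad\text{for }\|t\|\ge T_{j-1},\ j\ge1 .
\end{equation}
For $j=1$ this is Lemma \ref{l1}. Let $j\ge2$ and $T=T_{j-1}\ge e^n$. If $\|Mt\|>T^{1/4}$, the left-hand side is at most $e^{-\sqrt T}\le1/T$, which is enough. Otherwise the body
$$K=\{x:\ |\langle t,x\rangle|\le T^{1/4},\ \|x\|\le T^{1/(4k)}\}$$
contains $MD$ and has volume at most $2^kT^{-1/2}$. By (\ref{reg}), $Q(K)\le T^{-1/(3n)}$. Hence
$$\psi(t)\le Q(K)+2kT^{-1/(2k)}+e^{-\sqrt T/2}\le T^{-1/(4n)}\le e^{-j/8},$$
and (\ref{decay}) is proved.

The matrices $M_j=(M^2+T_j^{-2}\Id)^{1/2}$ are $N$-regular, and $M_j\ge e^{-jn}\Id$. Define $\Delta_j$ by
$$\hat\Delta_j(t)=\big(\hat\chi(t/T_j)-\hat\chi(t/T_{j-1})\big)\exp\big(2\|t\|^2/T_j^2\big).$$
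This is a difference of dilates of functions $\hat\chi(t)e^{u\|t\|^2}$ with $0\le u\le2$, so $\|\Delta_j\|_1\le C$. Also $\hat\Delta_j(t)=0$ for $\|t\|\le T_{j-1}$. By Fourier inversion,
\begin{equation}\label{LP}
(F-\chi*F)*\phi_{2M}=\sum_{j\ge1}\Delta_j*F*\phi_{2M_j}.
\end{equation}

Split the indices into sets $I',I_0,I''$ of sizes $n-2d,d,d$, and put
$$f_j=F_{I'}*\phi_{M_j}*\phi_{M_j},\qquad h_j=|\Delta_j*F_{I_0}*\phi_{M_j}*f_j| .$$
By (\ref{crude}) with $R=j$, we have $\|f_j\|_\infty\le e^{b_1j\sqrt n}$ outside an event of probability $e^{-jn}$. Then $\|h_j\|_\infty\le Ce^{b_1j\sqrt n}$ and $\|h_j\|_1\le C$. By Plancherel's theorem and (\ref{decay}), the mean of $\|h_j\|_2^2$ over the weights in $I_0$ is at most $Ce^{b_1j\sqrt n-cjd}$. So $\|h_j\|_2^2\le e^{-cjd/2}$ outside a further event of probability $e^{-cjd/4}$.

Now condition on the weights outside $I''$, and apply Lemma \ref{l4} to $I''$, $M_j$ and $h_j$ with $R=j$. To estimate $\Gamma$, let $K\supset M_jD$ be a symmetric convex body. If $|K|>e^{-cjd/4}$, then $\omega(|K|)\le e^{-cjd/8}$. Otherwise (\ref{reg}) gives $Q(K)^N\le e^{-cjd/5}$, and so
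$$Q(K)^{d/2}\le e^{-cjd^2/(10n)}\le e^{-(b+b_1+4)j\sqrt n}.$$
Thus $\Gamma\le Ce^{-(b+4)j\sqrt n}$. Outside an event of probability $e^{-jn}$, the $j$-th term of (\ref{LP}) is therefore at most $e^{-3j\sqrt n}$ in absolute value. All these estimates are uniform in $j$. Summing the bounds and the exceptional probabilities over $j$ proves ($*$).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
(a) Apply Theorem \ref{t2}(a) with $(k+1)r$ in place of $r$, enlarging $C_0$ accordingly. Outside a set of measure $e^{-(k+1)rn}$, the supremum in (\ref{main}) is at most $e^{-\sqrt n}+\|g_\theta-g\|_\infty$. For every $\theta$ it is at most $|D|^{-1}e^{krn}+\|g\|_\infty$. Lemma \ref{l6} now gives (\ref{main}). The proof for $\Phi$ is the same.

(b) Let $n<N'<N(B)$. There is a convex body $K$ containing a translate of $B$, with $|K|\le1/k!$, such that $q=\mu(K)$ satisfies $q^{N'}>|K|$. Fix $x_0\in K$. If all $X_j$ lie in $K$, then $S_\theta$ lies in
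$$K'=x_0\sum_j\theta_j+\sqrt n\,(K-K).$$
By Fubini's theorem, $\int_{K'-B}F_\theta(y+B)\,dy\ge|B|\,F_\theta(K')\ge|B|\,q^n$. The set $K'-B$ lies in a translate of $2\sqrt n\,(K-K)$, and $|K-K|\le4^k|K|$ by the Rogers--Shephard inequality. Hence the left-hand side of (\ref{conv}) is at least $(8\sqrt n)^{-k}q^{n-N'}$. Since $q\le e^{-a/2}$ by Lemma \ref{l1}, it remains to let $N'\uparrow N(B)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Here constants may depend on $\mu$, $p$ and $r$. Put $\delta=e^{-rn}$ and $M=\frac\delta2\Id$.

(a) The assertions below hold with probability tending to one. Let $v=\tilde g*\phi_{2M}$. By (\ref{cut}) and Lemma \ref{l6}, $\|v-\phi\|_\infty\to0$ in probability. Since $\|v\|_1\le\|\chi\|_1$, the same is true in every $L^{p'}$ with $p'>1$. On $\mathcal G$, the function $f_\theta-v$ is obtained from
$$\Psi=(F-\chi*F)*\phi_{2M}$$
by convolution with the normal law of covariance $(\|\gamma\|^2-1)\delta^2\Id$, followed by rescaling by the factor $\|\gamma\|\le n$. These operations increase any $L^{p'}$ norm by at most the factor $n^k$. So it is enough to estimate $\Psi$.

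First let $p=\infty$. Choose $r'<r_\infty$ and a finite $p'>1$ with $r''=(1-1/p')r'>r$, and apply Lemma \ref{l7} to $p'$ and $r'$. Let $K$ and $i$ be as in part (ii) of that lemma. For $x\in y+K$ we have $w_i(x)\ge\mu(y+K)$. Hence $Q(K)^{p'}\le\E\,w_i(X)^{p'-1}$, that is, $Q(K)\le e^{-r''k_i}$. For $N\ge rn/r''$ this gives $Q(K)^N\le\delta^{k_i}\le|K|/\eta$. So ($*$) applies, and $\|\Psi\|_\infty\le\tau$.

Now let $p<\infty$. Choose $r'\in(r,r_p)$ and $\varepsilon>0$ with $(1-3\varepsilon)r'\ge r$, and apply Lemma \ref{l7}. Split the indices into sets $I',I_0,I''$ of sizes $n-2d,d,d$, where $d=\lceil\varepsilon n\rceil$. For $x\in(\R^k)^{I'}$ put
$$\Lambda(x)=\max_i\ \delta^{-k_i}\prod_{j\in I'}w_i(x_j).$$
Then $1\le\Lambda\le\delta^{-k}$, and $\int\Lambda^sd\mu^{I'}\le C$ by (i). The sets $A_l=\{e^l\le\Lambda<e^{l+1}\}$, $0\le l\le krn$, partition the space, and $\mu^{I'}(A_l)\le Ce^{-sl}$.

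Let $K$ and $i$ be as in (ii). If a set in the definition of $Q_{A_l}(K)$ is nonempty, take a point $x\in A_l$ corresponding to one of its elements. Then $c_j+K\subset x_j+2K$ for $j\in I'\setminus J$, so the measure of the set is at most
$$\prod_{j\in I'\setminus J}w_i(x_j)\le\eta^{-k(m+1)}e^{l+1}\delta^{k_i}\le e^{l+C\sqrt n}|K| .$$
By Lemma \ref{l4} with $R=r+1$ and $h=\phi_M$, the functions $f_l=F_{A_l}*\phi_M*\phi_M$ satisfy $\|f_l\|_\infty\le e^{l+C\sqrt n}$ for all $l$. Since $\|f_l\|_1\le Ce^{-sl}$, we get $\|f_l\|_{1+s}\le e^{C\sqrt n}$. Summing over $l$ gives
$$\|F_{I'}*\phi_M*\phi_M\|_{1+s}\le e^{C\sqrt n}.$$

Convolution with $(F_{I_0}-\chi*F_{I_0})*\phi_M$ has norm at most $C$ on $L^1$ and on $L^\infty$. By Lemma \ref{l2} with $R=r+1$, its norm on $L^2$ is exponentially small in $n$. By the Riesz--Thorin theorem, so is its norm on $L^{1+s}$. Hence $f=F_{I'\cup I_0}*\phi_M*\phi_M*\phi_M$ satisfies, for some $c>0$,
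\begin{equation}\label{Lp}
\|\Psi\|_{1+s}\le\|f-\chi*f\|_{1+s}\le e^{-cn}.
\end{equation}
Thus $\|f_\theta-\phi\|_{1+s}\to0$ in probability. This settles the case $p>1$. It also settles $p=1$, because probability densities that converge to $\phi$ in $L^{1+s}$ converge in $L^1$.

For the one-sided assertion take $p=1$, so that $s\le1$, and put $h=(\chi*f-f)_+$. Since $f\ge0$, we have $\|h\|_\infty\le\|\chi\|_\infty$ and $\|h\|_1\le\|\chi\|_1$. By (\ref{Lp}), $\|h\|_2$ is exponentially small. Lemma \ref{l4} and (\ref{hit}) then give $-\Psi\le F_{I''}*\phi_M*h\le\tau$ everywhere. Hence $f_\theta\ge v-n^k\tau$, as required.

(b) Choose $V$ and $r'<r$ with $H_p(V)<r'k'$, where $k'=\dim V\ge1$.

Let $p=1$. By the law of large numbers, with probability $1-o(1)$ the sequence $(P_VX_j)_{j\le n}$ belongs to a fixed set of at most $e^{r'k'n}$ sequences. So, with probability $1-o(1)$, the vector $P_V(S_\theta+\delta Z)$ lies in a union of at most $e^{r'k'n}$ balls of radius $n\delta$. The standard normal measure of this union in $V$ is at most $Cn^ke^{(r'-r)k'n}=o(1)$, uniformly in $\theta$.

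Let $1<p<\infty$. For large $\rho$, the numbers $q(y)=\PP(P_VX=y,\ \|X\|\le\rho)$ satisfy $\sum_yq(y)^p>e^{-(p-1)r'k'}$. Consider the disjoint events
$$\{\|Z\|\le1,\ P_VX_j=y_j\text{ and }\|X_j\|\le\rho\text{ for all }j\}.$$
Each contributes to $f_\theta$ a nonnegative function of mass $\Phi(D)\prod_jq(y_j)$, supported on a set of volume at most $Cn^{k/2}\delta^{k'}$. By H\"older's inequality and the superadditivity of $u\mapsto u^p$,
$$\|f_\theta\|_p^p\ge\Phi(D)^p\Big(\sum_yq(y)^p\Big)^n\big(Cn^{k/2}\delta^{k'}\big)^{1-p}\longrightarrow\infty$$
uniformly in $\theta$. For $p=\infty$, use the single event in which all $y_j$ equal a point $y$ with $q(y)>e^{-r'k'}$.
\end{proof}

\end{document}
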